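# Unsolvable equilibrium problems with a bifunction on the dual space: escape velocity and a critical exponent in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the resolvent algorithm of Chen, Cho and Wan in a uniformly convex and uniformly smooth Banach space, without assuming that the equilibrium problem has a solution. The iterates have asymptotic velocity $-v$, where $v$ is the least-norm element in the closure of the set of linear perturbations that make the problem solvable. Suppose that the parameters are constant, the anchor weights vanish, and $v$ itself makes the problem solvable. In Hilbert space the residuals then converge to $v$. We show that in infinite-dimensional $L^p$ their behaviour changes at a critical exponent $p_*\approx2.578$. For $1<p\le p_*$ they converge to $v$ along a set of indices of density one, whereas for $p_*<p<\infty$ their norms can tend to infinity. Under the same assumptions we determine, for every $p\ne2$, the worst-case exponents of the mean residual error and of the deviation from uniform motion. Both are given by the symmetry coefficient of the Bregman distance.

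**Mathematics Subject Classification:** 47H05; 47J25; 46B20; 90C33.

**Keywords:** equilibrium problem, dual space, generalized resolvent, infeasibility, minimal displacement vector, symmetry coefficient

## 1 Introduction

Let $E$ be a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$. Let $C\subset E$ be nonempty with $J(C)$ closed and convex, and let $f:J(C)\times J(C)\to\mathbb R$ be monotone. Takahashi and Zembayashi [1] posed the equilibrium problem of Blum and Oettli [2] in the following dual form: find $\bar x\in C$ with

$$f(J\bar x,Jy)\ge0,\qquad\forall y\in C.\tag{1.1}$$

Its resolvent $T_r$ is a generalized resolvent in the sense of Ibaraki and Takahashi [3]. In [4], Chen, Cho and Wan proved convergence theorems for the algorithm

$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\alpha_nx_0+(1-\alpha_n)\bigl(\beta_nx_n+(1-\beta_n)u_n\bigr),\tag{1.2}$$

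where $\alpha_n,\beta_n\in[0,1]$, $r_n>0$ and $\sum\alpha_n<\infty$. Their statements do not assume that (1.1) is solvable, but their proofs need it. Solvability is not automatic, as $f(x,y)=y-x$ on $\mathbb R$ shows. This raises the question of what (1.2) computes when there is no solution.

Let $v$ be the least-norm element in the closure of the set of all $a\in E$ for which the problem with bifunction $f(x^*,y^*)-\langle a,y^*-x^*\rangle$ is solvable. We say that $v$ is *attained* if it belongs to that set. Define the *residual* $a_n$, the step $h_n$ and the time $t_n$ by

$$a_n=\frac{x_n-u_n}{r_n},\qquad h_n=(1-\beta_n)r_n,\qquad t_0=0,\quad t_{n+1}=(1-\alpha_n)(t_n+h_n).\tag{1.3}$$

We call the parameters *stationary* if $\alpha_n=0$, $\beta_n=\beta<1$ and $r_n=r$ for all $n$. For such parameters in a Hilbert space, the work of Pazy [5], Bruck and Reich [6] and Baillon, Bruck and Reich [7] gives:

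- (H1) $x_n/t_n\to-v$;
- (H2) $a_n\to v$;
- (H3) $\{x_n+t_nv\}$ is bounded if $v$ is attained.

Kohlberg and Neyman [8] extended (H1) to nonexpansive mappings in a class of Banach spaces containing the uniformly convex ones. Reich and Shafrir [9] studied the steps of firmly nonexpansive mappings in Banach spaces, and Gutiérrez and Walsh [10] did so in weak metric spaces. Banjac et al. [11] based an infeasibility test on (H2), and Park and Ryu [12] obtained optimal rates for such tests in Hilbert space. All these results rest on nonexpansiveness, which $T_r$ generally lacks. For resolvents of the present kind, Kohsaka and Takahashi [13] showed that a bounded orbit forces solvability.

The purpose of this paper is to decide what remains of (H1)–(H3) for (1.2). Statement (H1) survives (Theorem 3.1). The other two do not: among the spaces $L^p([0,1];X)$ in our class, each characterizes Hilbert space (Corollary 3.1). Their replacements depend on the *symmetry coefficient*. This name is due to Bauschke, Bolte and Teboulle [14], and such constants were studied by Ganichev and Kalton [15], Kindermann [16], and Nilsson and Giselsson [17].

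Our main result is Theorem 3.4. Let $\sigma_p$ be the symmetry coefficient of $|t|^p$, and put $q=\max\{p,2\}$. Consider an infinite-dimensional $L^p$ with $p\neq2$, stationary parameters and attained $v$. Then the worst-case growth exponents of $\|x_n+t_nv\|$ and of the mean of $\|a_n-v\|$ are, respectively,

$$1-\frac{1+\sigma_p}{q}\qquad\text{and}\qquad1-\frac{2+\sigma_p}{q}.$$

The second changes sign at the root $p_*$ of $p=2+\sigma_p$. Theorem 3.5 shows that nonsummable anchoring at the origin strictly improves the first. Numerical values are given in the last section.

## 2 Preliminaries

Throughout, $E$, $C$ and $J$ are as above, $x_0\in E$ is arbitrary, and $1<p<\infty$. The letters $c$ and $K$ denote positive constants independent of $n$. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

The function $\phi(\cdot,y)$ is convex, with gradient $2(Jx-Jy)$ at $x$. Writing $\hat x=x/\|x\|$ for $x\neq0$, we have

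$$\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle,\tag{2.1}$$

$$\phi(x,y)=(\|x\|-\|y\|)^2+2\|x\|\|y\|\bigl(1-\langle\hat x,J\hat y\rangle\bigr).\tag{2.2}$$

**Remark 2.1.** Suppose that $E$ is *$q$-uniformly convex*, that is, $q\ge2$ and its modulus of convexity satisfies $\delta_E(\varepsilon)\ge c\varepsilon^q$. Then

$$\phi(x,y)\ge cR^{2-q}\|x-y\|^q\qquad\text{whenever }\|x\|,\|y\|\le R.\tag{2.3}$$

By homogeneity it suffices to take $R=1$. Then (2.3) follows from (2.2) and $1-\langle\hat x,J\hat y\rangle\ge2-\|\hat x+\hat y\|\ge2\delta_E(\|\hat x-\hat y\|)$.

Every bifunction below is required to satisfy, on $J(C)$:

- (A1) $f(x^*,x^*)=0$;
- (A2) $f(x^*,y^*)+f(y^*,x^*)\le0$;
- (A3) $\limsup_{t\downarrow0}f(x^*+t(z^*-x^*),y^*)\le f(x^*,y^*)$;
- (A4) $f(x^*,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** (see [1,2]) For $r>0$ and $x\in E$ there is exactly one $u=T_rx\in C$ such that $f(Ju,Jy)+r^{-1}\langle u-x,Jy-Ju\rangle\ge0$ for all $y\in C$.

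**Lemma 2.2.** (see [18,19]) Let $A:E^*\to2^E$ be maximal monotone. Then $\overline{\operatorname{ran}}\,A$ is convex. If the convex hull of $\operatorname{dom}A$ is $E^*$, then $\operatorname{dom}A=E^*$ and $A$ is locally bounded.

Following [20], define

$$A_fx^*=\{a\in E: f(x^*,y^*)\ge\langle a,y^*-x^*\rangle\ \ \forall y^*\in J(C)\}$$

for $x^*\in J(C)$, and $A_fx^*=\emptyset$ otherwise. This operator is monotone, and $u=T_rx$ means $(x-u)/r\in A_fJu$. It is also maximal. Indeed, if $(x^*,a)$ is monotonically related to $A_f$ and $u=T_1(J^{-1}x^*+a)$, then $\langle J^{-1}x^*-u,Ju-x^*\rangle\ge0$. Hence $Ju=x^*$ and $a\in A_fx^*$.

Thus $v$ is well defined as the least-norm element of $\overline{\operatorname{ran}}\,A_f$, and

$$\langle a-v,Jv\rangle\ge0,\qquad\forall a\in\operatorname{ran}A_f.\tag{2.4}$$

Now let $X$ be a uniformly convex and uniformly smooth space. Denote by $j$ the gradient of $g=\|\cdot\|^p/p$ on $X$, and put $D(x,y)=g(x)-g(y)-\langle x-y,jy\rangle$.

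**Definition 2.1.** Let $z,e\in X$ with $\|e\|=1$, and set

$$\zeta(t)=\tfrac{1-t}2z+\tfrac{1+t}2e,\qquad\psi(t)=\tfrac12\langle e-z,\,j\zeta(t)+j\zeta(-t)\rangle .$$

The pair $(z,e)$ is *$p$-tilted* if $\psi$ is strictly increasing on $[0,1]$.

Since $g(e)-g(z)=\int_0^1\psi$, we have

$$D(z,e)-D(e,z)=2\psi(1)-2\int_0^1\psi(t)\,dt.\tag{2.5}$$

In particular, a tilted pair satisfies $0<D(e,z)<D(z,e)$.

For $X=\mathbb R$, put $\sigma_p=\inf_{s\ne t}D(t,s)/D(s,t)$. We prove the facts we need about this constant; compare [16,17].

**Lemma 2.3.** The following statements hold.

1. In $L^p$ we have $\phi(y,x)\ge\sigma_p\phi(x,y)$ for all $x,y$.
2. If $p\ne2$, then $\sigma_p$ is the infimum of $D(1,z)/D(z,1)$ over the $p$-tilted pairs $(z,1)$ in $\mathbb R$, and $\sigma_p<1/(\max\{p,2\}-1)$.
3. We have $\sigma_p=\sigma_{p/(p-1)}$ and, for $p\ge2$,
$$1+\sigma_p=\min_{0\le\theta\le1}\frac{(1+\theta)(1+\theta^{p-1})}{1+\theta-(1-\theta^p)/p}.\tag{2.6}$$
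4. There is a unique $p_*>2$ with $p_*=2+\sigma_{p_*}$. Moreover, $\max\{p,2\}\le2+\sigma_p$ if and only if $p\le p_*$.

**Proof.** For unit vectors in $L^p$ we have $1-\langle\hat x,J\hat y\rangle=\int D(\hat x,\hat y)$. So (1) follows from (2.2).

The number $D(s,t)$ equals the distance from $jt$ to $js$ formed with the conjugate exponent. Hence $\sigma_p=\sigma_{p/(p-1)}$. By homogeneity and continuity, $\sigma_p=\inf_{z\ne1}D(1,z)/D(z,1)$.

For $e=1$ and $z\neq1$, the derivative $\psi'(t)$ is almost everywhere a positive multiple of $|\zeta(t)|^{p-2}-|\zeta(-t)|^{p-2}$. Also $\zeta(t)^2-\zeta(-t)^2=(1-z^2)t$. Thus $(z,1)$ is tilted if $(p-2)(1-z^2)>0$, and otherwise $\psi$ is nonincreasing. By (2.5), the tilted pairs are exactly those with $D(1,z)/D(z,1)<1$. This proves (2), except for the strict bound when $p>2$.

Let $p>2$. For $0\le z<1$, the arithmetic–geometric mean inequality gives

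$$(p-1)D(1,z)-D(z,1)=z\bigl[1-(p-1)z^{p-2}+(p-2)z^{p-1}\bigr]\ge0,$$

with equality at $z=0$. So it suffices to consider $z=-\theta\in[-1,0]$, which gives (2.6). The quotient in (2.6) equals $p/(p-1)$ at $\theta=0$ and has negative derivative there. Hence $\sigma_p<1/(p-1)$. For $p=2$, formula (2.6) is immediate.

Finally, $(1-\theta^p)/p=\int_\theta^1t^{p-1}dt$. Therefore the right side of (2.6) is continuous and nonincreasing in $p$. Since $\sigma_2=1$, statement (4) follows. □

The next lemma supplies the profile from which our examples are built.

**Lemma 2.4.** Let $(z,e)$ be $p$-tilted, $\lambda\ge1$ and $\varepsilon>0$. There are an integer $L\geq1$ and points $F_i\in[z,e]$, $i\in\mathbb Z$, with $F_i=z$ for $i\le-L$ and $F_i=e$ for $i\ge L$, that have the following property. If

$$F_i'=F_{i+1}-F_i,\qquad Y_i=j(F_i+\lambda F_i'),\qquad S(s)=\sum_i\langle F_i',\,je-Y_{i+s}\rangle,$$

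then $|S(0)-D(z,e)|<\varepsilon$ and

$$2S(0)-S(s)-S(-s)>0\qquad\text{for all integers }s\ge1.\tag{2.7}$$

**Proof.** For a smooth nondecreasing function $\chi$ with limits $\pm1$ at $\pm\infty$, put $\Gamma=\zeta\circ\chi$ and

$$I(s)=\int_{\mathbb R}\langle\Gamma'(u+s)+\Gamma'(u-s)-2\Gamma'(u),\,j\Gamma(u)\rangle\,du .$$

First take $\chi=\tanh$. Substituting $t=\tanh u$ and $\tau=\tanh s$, we obtain

$$\begin{aligned}I(s)&=\int_0^1\Bigl[\frac{1-\tau^2}{(1+\tau t)^2}+\frac{1-\tau^2}{(1-\tau t)^2}-2\Bigr]\psi(t)\,dt\\&=2(1-\tau^2)\sum_{i\ge1}\tau^{2i}\int_0^1\bigl((2i+1)t^{2i}-1\bigr)\psi(t)\,dt .\end{aligned}$$

The last integral equals $\int_0^1(t-t^{2i+1})\,d\psi$, which is at least $c_0=\int_0^1(t-t^3)\,d\psi>0$. Hence $I(s)\ge2c_0\tanh^2s$.

For every smooth function $H$ we have

$$\|H(\cdot+s)+H(\cdot-s)-2H\|_1\le\min\{4\|H\|_1,s^2\|H''\|_1\}\le K(\|H\|_1+\|H''\|_1)\tanh^2s.\tag{2.8}$$

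Cut off $\tanh'$ smoothly far from the origin and normalize its integral. This gives a function $\chi$ that is constant near $\pm\infty$, with $\chi'-\tanh'$ arbitrarily small in $W^{2,1}$. By (2.8) and the continuity of $j$, we may choose it so that $I(s)\ge c_0\tanh^2s$ for all $s$.

Now put $F_i=\Gamma(i\delta)$ with $\delta>0$. The left side of (2.7) equals $\sum_i\langle F'_{i+s}+F'_{i-s}-2F_i',Y_i\rangle$. This is the integral $I(s\delta)$ with $j\Gamma(u)$ replaced by $Y_{\lfloor u/\delta\rfloor}$. These step functions converge uniformly to $j\Gamma$ as $\delta\to0$. By (2.8), for small $\delta$ the left side of (2.7) is therefore at least $\frac12c_0\tanh^2(s\delta)$ for all $s$. Finally, $S(0)\to\int\langle\Gamma',je-j\Gamma\rangle\,du=D(z,e)$. □

**Lemma 2.5.** Let $e,u_n,a_n\in E$ satisfy $\|e\|=1$, $u_n/n\to e$, $a_n/n\to0$, and $\langle a_n,Ju_n\rangle\ge-2n$ for large $n$. Let $\mathcal G$ consist of the pairs $(Ju_n,a_n)$, possibly together with $(0,-e)$, and suppose that $\mathcal G$ is monotone. Then, after finitely many indices $n$ are discarded, $\mathcal G$ lies in the graph of $A_f$ for some $f:E^*\times E^*\to\mathbb R$ satisfying (A1)–(A4).

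**Proof.** We may assume that $\|a_n\|\le n/8$, $\langle e,Ju_n\rangle\ge n/2$ and $\langle a_n,Ju_n\rangle\ge-2n$ for all remaining $n$. Write $\mu=-\langle e,y^*\rangle$, and let $U$ be the set of $y^*\in E^*$ with $\mu\ge\max\{8,\|y^*\|/2\}$. The pairs $(y^*,-\mu e)$ with $y^*\in U$ form a monotone set. Its union with $\mathcal G$ is monotone, because

$$\langle a_n+\mu e,Ju_n-y^*\rangle\ge-2n-\frac{\mu n}4+\frac{\mu n}2\ge0,\qquad\langle-e+\mu e,-y^*\rangle=\mu(\mu-1)\ge0 .$$

Let $A$ be a maximal monotone extension of this union. Each $y^*\in E^*$ is the midpoint of $Ju_n$ and $2y^*-Ju_n$, and the latter lies in $U$ for large $n$. By Lemma 2.2, $A$ is everywhere defined and locally bounded.

Put $f(x^*,y^*)=\max_{a\in Ax^*}\langle a,y^*-x^*\rangle$. Conditions (A1), (A2) and (A4) are clear, and $A\subset A_f$. Condition (A3) holds because $A$ is locally bounded and its graph is sequentially norm-to-weak closed. □

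## 3 Main results

We begin with the escape velocity. The hypotheses below include those imposed on the parameters in [4]. As in Pazy's argument [5], the proof produces a norm-minimizing sequence in a closed convex set.

**Theorem 3.1.** Let $\{x_n\}$ be generated by (1.2), where

$$\sum_n\alpha_n<\infty,\qquad\limsup_n\beta_n<1,\qquad\sum_nr_n=\infty .$$

Then $t_n\big/\sum_{k<n}h_k\to1$, and $x_n/t_n\to-v$ strongly.

**Proof.** Put $y_n=\beta_nx_n+(1-\beta_n)u_n=x_n-h_na_n$ and $\pi_{k,n}=\prod_{i=k}^{n-1}(1-\alpha_i)$. Then

$$t_n=\sum_{k<n}\pi_{k,n}h_k,\qquad x_0-x_n=\sum_{k<n}\pi_{k,n}h_ka_k .$$

The first assertion follows from $1-\sum_{i\ge k}\alpha_i\le\pi_{k,n}\le1$ and $\sum h_k=\infty$. Moreover, $(x_0-x_n)/t_n$ lies in the convex set $\overline{\operatorname{ran}}\,A_f$. By uniform convexity, it remains to show that $\limsup\|x_n\|/t_n\le\|b\|$ for every $b\in\operatorname{ran}A_f$.

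Let $b\in A_fw$ and $N(x)=\phi(x,J^{-1}w)^{1/2}$, so that $|N(x)-\|x\||\le\|w\|$. Monotonicity gives $\langle a_n-b,Ju_n-w\rangle\ge0$. The gradient inequality for $N^2$ at $u_n$ then yields

$$N(u_n)\le N(x_n-r_nb),\qquad N(u_n)^2\le N(x_n)^2+2r_n\|b\|(\|u_n\|+\|w\|).$$

The first inequality implies

$$\|u_n\|\le\|x_n\|+r_n\|b\|+2\|w\|.\tag{3.1}$$

Using the convexity of the norm and of $N^2$, we get

$$N(y_n)\le N(x_n)+h_n\|b\|+4\|w\|,\tag{3.2}$$

$$N(y_n)^2\le N(x_n)^2+2h_n\|b\|\bigl(N(x_n)+r_n\|b\|+4\|w\|\bigr).\tag{3.3}$$

Fix $\gamma>\|b\|$. If $h_n(\gamma-\|b\|)\ge4\|w\|$, we use (3.2). For the other large $n$, the numbers $r_n$ are bounded because $\limsup\beta_n<1$, and we use (3.3). In both cases, for a sufficiently large fixed $R\ge N(x_0)$,

$$N(y_n)\le\max\{N(x_n),R\}+\gamma h_n .$$

Since $N(x_{n+1})\le\max\{N(y_n),R\}$, summation gives $\limsup\|x_n\|/t_n\le\gamma$. □

In the next theorem, $\sigma=0$ is always admissible.

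**Theorem 3.2.** Let $E$ be $q$-uniformly convex. Let $0\le\sigma<1/(q-1)$ satisfy $\phi(y,x)\ge\sigma\phi(x,y)$ for all $x,y\in E$. Suppose that $v$ is attained, and let $\{x_n\}$ be generated by (1.2), where

$$\sum_n\alpha_n<\infty,\qquad\limsup_n\beta_n<1,\qquad r_n=r .$$

Then

$$\|x_n+t_nv\|=O\bigl(n^{1-(1+\sigma)/q}\bigr)\qquad\text{and}\qquad\sum_{n\ge1}n^{1+\sigma-q}\|a_n-v\|^q<\infty .$$

**Proof.** Let $v\in A_fw$. All estimates below are for large $n$. Put

$$s_n=t_n+r,\qquad b_n=a_n-v,\qquad\xi_n=x_n+t_nv,\qquad\xi_n'=\xi_n-h_nb_n .$$

Then $u_n=\xi_n-rb_n-s_nv$ and

$$(s_{n+1},\xi_{n+1})=\alpha_n(r,x_0)+(1-\alpha_n)(s_n+h_n,\xi_n').\tag{3.4}$$

We have $cn\le s_n\le Kn$. By (3.1), all the vectors just introduced have norm $O(n)$.

For $s>0$ define

$$G_s(\xi)=\tfrac12\phi(\xi-sv,-sv),\qquad Q(s,\xi)=s^{\sigma-1}G_s(\xi),\qquad\ell(s,\xi)=s^{\sigma-1}\langle\xi,w\rangle .$$

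Write $Q_n,\ell_n$ for the values at $(s_n,\xi_n)$, and $Q_n',\ell_n'$ for those at $(s_n,\xi_n')$. By (2.3),

$$\|\xi_n\|^q\le Kn^{q-1-\sigma}Q_n,\qquad\|\xi_n'\|^q\le Kn^{q-1-\sigma}Q_n'.\tag{3.5}$$

*Step 1: the resolvent step.* The gradient of $H=G_{s_n}-\langle\cdot,w\rangle$ at $\xi_n-rb_n$ is $Ju_n+s_nJv-w$. Hence

$$H(\xi_n)=H(\xi_n-rb_n)+r\langle b_n,Ju_n-w\rangle+rs_n\langle b_n,Jv\rangle+\tfrac12\phi(u_n+rb_n,u_n).$$

The two middle terms are nonnegative, by monotonicity and (2.4). Since $H$ is convex and $\xi_n'=\beta_n\xi_n+(1-\beta_n)(\xi_n-rb_n)$, inequality (2.3) gives

$$Q_n'-\ell_n'\le Q_n-\ell_n-d_n,\qquad d_n=c\,n^{1+\sigma-q}\|b_n\|^q.\tag{3.6}$$

*Step 2: dependence on $s$.* Differentiating $G_s(\xi)=s^2G_1(\xi/s)$ and using (2.1), we find

$$s\,\partial_sQ(s,\xi)=\tfrac12s^{\sigma-1}\bigl[\sigma\phi(\xi-sv,-sv)-\phi(-sv,\xi-sv)\bigr].$$

Thus $Q$ is nonincreasing in $s$. If $\sigma>0$, then also $s\,\partial_sQ\ge-Q/\sigma$.

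*Step 3: the anchor.* If $\sigma=0$, then $Q(s,\xi)=sG_1(\xi/s)$ is jointly convex. So (3.4) and Step 2 give $Q_{n+1}\le Q_n'+\alpha_nQ(r,x_0)$. If $\sigma>0$, note that $1-\alpha_n\le s_{n+1}/(s_n+h_n)\le1$. Step 2 and convexity in $\xi$ then give

$$Q_{n+1}\le(1-\alpha_n)^{-1/\sigma}Q(s_n+h_n,\xi_{n+1})\le(1-\alpha_n)^{-1/\sigma}\bigl(Q_n'+\alpha_nQ(r,x_0)\bigr).$$

In either case,

$$Q_{n+1}\le Q_n'+K\alpha_n(1+Q_n').\tag{3.7}$$

*Step 4: summation.* The number $\nu=(1+\sigma)/q-\sigma$ is positive. By (3.5), $n^{\sigma-1}\|\xi_n'\|\le Kn^{-\nu}(1+Q_n')$, and likewise without primes. Therefore $|\ell_n|\le\frac12(1+Q_n)$ and $|\ell_n'|\le\frac12(1+Q_n')$. Moreover, by (3.4),

$$|\ell_{n+1}-\ell_n'|\le K(\alpha_n+n^{-1})n^{\sigma-1}\|\xi_n'\|+K\alpha_n\le K(\alpha_n+n^{-1-\nu})(1+Q_n').$$

Put $V_n=1+Q_n-\ell_n$. The last estimate, (3.6) and (3.7) yield

$$0<V_{n+1}\le\bigl(1+K\alpha_n+Kn^{-1-\nu}\bigr)(V_n-d_n).$$

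Hence $\{V_n\}$ is bounded and $\sum d_n<\infty$. Since $Q_n\le2V_n$, both assertions follow from (3.5) and the definition of $d_n$. □

We now construct orbits that match these bounds. Their deviation from uniform motion is concentrated on a shrinking set, where $x_n/n$ takes the value $z$ of a tilted pair. The asymmetry of $D$ allows the edge of this set to advance by one atom per step without violating monotonicity.

**Theorem 3.3.** Let $(z,e)$ be a $p$-tilted pair in $X$, and suppose that $E$ contains $\ell^p(X)$ isometrically. Put

$$q=\max\{p,2\},\qquad\kappa_0=1+D(e,z)/D(z,e)\in(1,2).$$

Fix stationary parameters and a number $\kappa>0$ with $\kappa\ne1$. Then there are $x_0\in E$ and $f:E^*\times E^*\to\mathbb R$ satisfying (A1)–(A4) such that $v\ne0$ and, for all large $n$,

$$\|x_n+t_nv\|\ge c\,n^{1-\kappa/q},\qquad\|a_n-v\|\ge c\,n^{1-(1+\kappa)/q}.$$

If $\kappa>\kappa_0$, then $f$ can be chosen so that $v$ is attained.

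**Proof.** Multiplying $f$ by a constant, we may assume that $(1-\beta)r=1$. Put

$$B=\langle e-z,je-jz\rangle=\kappa_0D(z,e).$$

Apply Lemma 2.4 with $\lambda=r$. If $\kappa>\kappa_0$, choose $\varepsilon$ so small that $\kappa S(0)>B$. For $s\ge2L$ we have $S(s)=0$ and $S(-s)=B$. So (2.7) includes the inequality $2S(0)>B$.

*Step 1: the orbit.* On $\Omega=\{1,2,\dots\}\times\{\pm1\}$, give each point $(k,\pm1)$ the mass $\frac12\bigl(k^{-\kappa}-(k+1)^{-\kappa}\bigr)$. This is a probability measure. The set $\{k\ge n\}$ has mass $n^{-\kappa}$, and $\{k=n\}$ has mass $(\kappa+o(1))n^{-1-\kappa}$.

Regard $L^p(\Omega;X)\cong\ell^p(X)$ as a subspace of $E$, and $e$ as a constant function. For $u$ in this subspace, $Ju$ acts on it as the function $\|u\|^{2-p}j(u)$. For $i=1,2$, let $\epsilon_i$ equal the second coordinate on $\{k=i\}$ and vanish elsewhere.

Let $\gamma>0$ and $0<\eta\le1$ be parameters, to be chosen later. Put

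$$M=\langle e-z,je\rangle+\frac\gamma{1-\kappa},\qquad\omega_{1,n}=n^{1-\kappa/2},\qquad\omega_{2,n}=(-1)^nn^{(1-\kappa)/2}.$$

Define functions on $\Omega$ by

$$x_n=nF_{n-k}+Mn^{1-\kappa}e+\eta(\omega_{1,n}\epsilon_1+\omega_{2,n}\epsilon_2)e,$$

$$a_n=x_n-x_{n+1},\qquad u_n=x_n-ra_n,\qquad b_n=a_n+e .$$

Then $x_{n+1}=\beta x_n+(1-\beta)u_n$. Uniformly on $\Omega$ we have $u_n/n=F_{n-k}+rF'_{n-k}+o(1)$. Both $x_n/n$ and $u_n/n$ tend to $e$ in norm, and so

$$\|u_n\|^{2-p}j(u_n)=n\bigl(Y_{n-k}+o(1)\bigr)\quad\text{uniformly on }\Omega.\tag{3.8}$$

*Step 2: the pairings.* Write $b_n=b_n^0+b_n^1$, where

$$b_n^0=-nF'_{n-k}+(e-F_{n+1-k})-M\bigl((n+1)^{1-\kappa}-n^{1-\kappa}\bigr)e,$$

$$b_n^1=-\eta\sum_{i=1}^2(\omega_{i,n+1}-\omega_{i,n})\epsilon_ie .$$

Each of the three terms of $b_n^0$ has $L^1$ norm $O(n^{-\kappa})$. From now on, $o(1)$ refers to $\min\{m,n\}\to\infty$. By the choice of $M$,

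$$\int\langle b_n^0,je\rangle=n^{-\kappa}\bigl[(1-\kappa)(\langle e-z,je\rangle-M)+o(1)\bigr]=n^{-\kappa}(-\gamma+o(1)).$$

Next we pair the three terms with $je-Y_{m-k}$ and integrate.

- The first gives $-n^{-\kappa}(\kappa S(m-n)+o(1))$.
- For the second, the integrand vanishes when $k\le\max\{m,n\}-L$ and equals $B$ when $k>\max\{m,n\}+L$. So it gives $(B+o(1))\max\{m,n\}^{-\kappa}$.
- The third gives $O(n^{-\kappa}m^{-\kappa})$.

Together with (3.8), this proves

$$\langle b_n^0,Ju_m\rangle=m\,n^{-\kappa}\Bigl[\kappa S(m-n)-\gamma-B\min\{1,(n/m)^\kappa\}+o(1)\Bigr].\tag{3.9}$$

For large $m$, the two values of $u_m$ on $\{k=i\}$, $i=1,2$, have the form $m(1+o(1))e$ and differ by $O(\eta|\omega_{i,m}|)$. Since $t^{p-1}$ is Lipschitz near $1$, we get $|\langle\epsilon_ie,Ju_m\rangle|\le K\eta|\omega_{i,m}|$. Consequently, for large $m$ and $n$,

$$|\langle b_n^1,Ju_m\rangle|\le K\eta^2\bigl(n^{-\kappa/2}m^{1-\kappa/2}+(mn)^{(1-\kappa)/2}\bigr)\le K\eta^2\max\{m,n\}\min\{m,n\}^{-\kappa},\tag{3.10}$$

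with $K$ independent of $\eta$.

*Step 3: monotonicity.* Let $m<n$, $s=n-m$ and $\rho=m/n$. Applying (3.9) and (3.10) to each of the four pairings gives

$$\frac{\langle a_n-a_m,Ju_n-Ju_m\rangle}{n\,m^{-\kappa}}=\Theta+O(\eta^2)+o(1),\tag{3.11}$$

where

$$\Theta=\gamma(1-\rho)(1-\rho^\kappa)+\kappa\bigl[(\rho+\rho^\kappa)S(0)-\rho^{1+\kappa}S(-s)-S(s)\bigr]-B\rho(1-\rho^\kappa).$$

For each of the finitely many $s<2L$, we have $\rho\to1$ as $m\to\infty$. Hence $\Theta\to\kappa(2S(0)-S(s)-S(-s))$, which is positive by (2.7). For $s\ge2L$,

$$\begin{aligned}\Theta={}&\gamma(1-\rho)(1-\rho^\kappa)+(\kappa S(0)-B)\,\rho(1-\rho^\kappa)\\&+\kappa S(0)\,(1-\rho)\rho^\kappa+\kappa(2S(0)-B)\,\rho^{1+\kappa}.\end{aligned}\tag{3.12}$$

If $\kappa>\kappa_0$, choose $0<\gamma<\kappa S(0)-B$. Then (3.12) is a convex combination of four fixed positive numbers. If $\kappa\le\kappa_0$, observe that the sum of the last three terms is positive near $\rho=1$. A large $\gamma$ therefore makes (3.12) positive on all of $[0,1]$.

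In both cases $\Theta$ has a positive lower bound for all large $m$ and all $n>m$. Choose $\eta$ small, and then $n_0$ large. By (3.11), the set $\{(Ju_n,a_n):n\ge n_0\}$ is monotone. If $\kappa>\kappa_0$, we can also arrange that

$$\langle a_n+e,Ju_n\rangle=n^{1-\kappa}\bigl[\kappa S(0)-\gamma-B+O(\eta^2)+o(1)\bigr]>0\qquad(n\ge n_0).$$

In that case we add the pair $(0,-e)$, and the set remains monotone.

*Step 4: the bifunction.* Since $x_n/n\to e$, we have $a_n/n\to0$. By (3.9) and (3.10), $\langle a_n,Ju_n\rangle=-n+o(n)$. After increasing $n_0$, Lemma 2.5 gives $f$ with $u_n=T_rx_n$ for $n\ge n_0$. Thus $\{x_{n_0+n}\}_{n\ge0}$ is an orbit of (1.2) with $t_n=n$. Theorem 3.1 shows that $v=-e$. If $\kappa>\kappa_0$, then $v\in A_f0$, so $v$ is attained.

*Step 5: the lower bounds.* The function $x_n-(n-n_0)e$ has pointwise norm at least $cn$ on $\{k>n+L\}$, a set of mass at least $cn^{-\kappa}$. Its two values on $\{k=1\}$ differ by $2\eta n^{1-\kappa/2}e$. So its norm is at least $c\max\{n^{1-\kappa/p},n^{1-\kappa/2}\}$.

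Fix $i$ with $F_i'\ne0$. Then $b_n$ has pointwise norm at least $cn$ on $\{k=n-i\}$, a set of mass at least $cn^{-1-\kappa}$. Its two values on $\{k=2\}$ are at distance at least $2\eta n^{(1-\kappa)/2}$. So $\|b_n\|\ge c\max\{n^{1-(1+\kappa)/p},n^{1-(1+\kappa)/2}\}$. Shifting the index by $n_0$ gives the stated bounds. □

We can now prove the main result.

**Theorem 3.4.** Let $E$ be an infinite-dimensional $L^p$ space with $p\ne2$. Put $q=\max\{p,2\}$ and fix stationary parameters.

1. If $v$ is attained, then every orbit satisfies
$$\|x_n+t_nv\|=O\bigl(n^{1-(1+\sigma_p)/q}\bigr),\qquad\Bigl(\frac1n\sum_{k=n}^{2n}\|a_k-v\|^q\Bigr)^{1/q}=o\bigl(n^{1-(2+\sigma_p)/q}\bigr).$$
2. For each $\varepsilon>0$ there are a problem with $v$ attained and an orbit such that, for all large $n$,
$$\|x_n+t_nv\|\ge n^{1-(1+\sigma_p)/q-\varepsilon},\qquad\|a_n-v\|\ge n^{1-(2+\sigma_p)/q-\varepsilon}.$$
3. If $p\le p_*$ and $v$ is attained, then $\frac1n\sum_{k\le n}\|a_k-v\|^q\to0$. In particular, $a_n\to v$ along a set of indices of density one.
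4. If $p>p_*$, there are a problem with $v$ attained and an orbit with $\|a_n\|\to\infty$.
5. If $v$ is not required to be attained, then $\|a_n\|\to\infty$ can occur for every $p\ne2$.

**Proof.** The space $L^p$ is $q$-uniformly convex. By Lemma 2.3, Theorem 3.2 applies with $\sigma=\sigma_p$, and this gives (1).

If $p\le p_*$, then $1+\sigma_p-q\ge-1$. Hence $\sum\|a_n-v\|^q/n<\infty$, and Kronecker's lemma gives (3).

By Lemma 2.3(2), there is a tilted pair in $\mathbb R$ with $\kappa_0<1+\sigma_p+\varepsilon$. The space $E$ contains $\ell^p$ isometrically. Theorem 3.3 with $\kappa_0<\kappa<1+\sigma_p+\varepsilon$ gives (2). Statement (4) follows from (2), since $q>2+\sigma_p$ when $p>p_*$. Finally, Theorem 3.3 with $\kappa=1/2$ gives (5). □

**Corollary 3.1.** Let $X\ne\{0\}$ be uniformly convex and uniformly smooth, let $E=L^p([0,1];X)$, and fix stationary parameters. The following are equivalent:

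1. $E$ is a Hilbert space;
2. (H2) holds for every problem and every orbit;
3. $\{a_n\}$ has a bounded subsequence for every problem and every orbit;
4. (H3) holds for every problem and every orbit.

**Proof.** By Day's theorem [21] and duality, $E$ is uniformly convex and uniformly smooth.

Suppose that (1) holds, and put $h=(1-\beta)r$. The mapping $P=\beta I+(1-\beta)T_r$ is firmly nonexpansive, and $\operatorname{ran}(I-P)=h\operatorname{ran}A_f$. So (2) follows from [6,7]. If $w-Pw=hv$, then nonexpansiveness and the minimality of $v$ give $P^nw=w-nhv$. Hence $\|x_n+t_nv-w\|\le\|x_0-w\|$, which is (4). Clearly (2) implies (3).

Suppose that (1) fails. It suffices to verify the hypothesis of Theorem 3.3. Indeed, $\kappa=1/2$ then contradicts (3), and any $\kappa\in(\kappa_0,2)$ contradicts (4). If $p\ne2$, use a tilted pair in $\mathbb R$.

If $p=2$, the parallelogram law fails in $X$. So some function $t\mapsto\frac12\|x+ty\|^2$ is not a quadratic polynomial. Neither is its convolution $\tilde g$ with a suitable smooth, compactly supported probability density. We can write $\tilde g(t)=\frac12\|\tilde x+t\tilde y\|^2$ with $\tilde x,\tilde y\in E$.

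Choose $t_1$ and $\delta\ne0$ such that $\delta\tilde g'''>0$ between $t_1-\delta$ and $t_1+\delta$, and $\tilde g(t_1+\delta)>0$. Put $z=\tilde x+(t_1-\delta)\tilde y$ and $e=\tilde x+(t_1+\delta)\tilde y$. Then

$$\psi'(t)=\delta^2\bigl(\tilde g''(t_1+\delta t)-\tilde g''(t_1-\delta t)\bigr)>0\qquad(0<t\le1).$$

After division by $\|e\|$, this is a $2$-tilted pair in $E$. Since $E$ contains $\ell^2(E)$ isometrically, Theorem 3.3 applies. □

The last theorem shows that the summability of the anchor weights has a cost. We use Halpern's device [22], with the origin as anchor.

**Theorem 3.5.** Let $E$ be $q$-uniformly convex and let $v$ be attained. For $x_0\in E$, $r>0$ and $0\le\beta<1$, define

$$x_{n+1}=\frac{n+1}{n+3}\bigl(\beta x_n+(1-\beta)T_rx_n\bigr),\qquad t_n=\frac{(1-\beta)rn}3 .$$

Then $\|x_n+t_nv\|=O\bigl(n^{1-1/(q-1)}\bigr)$. In particular, $\{x_n+t_nv\}$ is bounded in $L^p$ for $1<p\le2$.

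**Proof.** The times $t_n$ satisfy (1.3) with $\alpha_n=2/(n+3)$. Use the notation from the proof of Theorem 3.2 with $\sigma=0$, and put $\theta=1/(q-1)$. Inequalities (3.1), (3.5) and (3.6) remain valid.

Now $\xi_{n+1}=(1-\alpha_n)\xi_n'$ and $s_n\le s_{n+1}\le s_n+r$. The function $Q$ is nonincreasing in $s$, convex in $\xi$, and zero at $\xi=0$. Hence

$$Q_{n+1}\le(1-\alpha_n)Q_n',\qquad|\ell_{n+1}-\ell_n'|\le K\alpha_n\|\xi_n'\|/n .$$

By (3.5) and Young's inequality, for every $\varepsilon>0$,

$$\|\xi_n'\|/n\le K(Q_n'/n)^{1/q}\le\varepsilon Q_n'+K_\varepsilon n^{-\theta},\tag{3.13}$$

and likewise without primes. Put $W_n=Q_n-\ell_n$. Since $|\ell'_n|\le K\|\xi_n'\|/n$, inequalities (3.6) and (3.13) give

$$W_{n+1}\le\bigl(1-\tfrac34\alpha_n\bigr)(Q_n'-\ell_n')-\tfrac14\alpha_nQ_n'+K\alpha_n\frac{\|\xi_n'\|}n\le\Bigl(1-\frac3{2(n+3)}\Bigr)W_n+Kn^{-1-\theta}.$$

As $\theta<3/2$, induction yields $W_n\le Kn^{-\theta}$. By (3.13) without primes, $Q_n\le Kn^{-\theta}$. Finally, (3.5) and $(1+\theta)/q=\theta$ give the assertion. □

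By Lemma 2.3(2), this exponent is strictly smaller than the first exponent of Theorem 3.4 for every $p\ne2$.

**Remark 3.1.** If $\alpha_n=\beta_n=0$, then $\{Jx_n\}$ is the proximal point sequence of Kamimura, Kohsaka and Takahashi [23] for $A_f$ in the space $E^*$. Our upper bounds use only the maximal monotonicity of $A_f$. Hence Theorem 3.4 also describes that algorithm for maximal monotone operators without zeros. When it is posed in $L^s$, the range $p\le p_*$ becomes $s\ge p_*/(p_*-1)$.

**Remark 3.2.** For $p\le p_*$, $p\ne2$ and $v$ attained, we do not decide whether the exceptional set of density zero in Theorem 3.4(3) can be removed. The lower bounds, in contrast, hold at every large index.

## 4 Numerical values

This section evaluates the exponents. No decimal value is used in the proofs.

**Example 4.1.** For $p=4$,

$$\frac{D(1,-\theta)}{D(-\theta,1)}=\frac{3\theta^2-2\theta+1}{\theta^2-2\theta+3}.$$

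The minimum is $\sigma_4=2-\sqrt3$, in agreement with [14]. Take $E=L^4[0,1]$ and stationary parameters. For every $\varepsilon>0$ there is a problem with $v$ attained and $\|a_n-v\|\ge n^{\sqrt3/4-\varepsilon}$ for all large $n$, although $x_n/t_n\to-v$. The exponent $\sqrt3/4$ cannot be increased.

Formula (2.6) gives $\sigma_{2.57}\approx0.582$ and $\sigma_{2.58}\approx0.578$, so that $p_*\approx2.578$. Table 1 lists further rounded values.

**Table 1** Exponents of $n$ in infinite-dimensional $L^p$ when $v$ is attained

| $p$ | $\sigma_p$ | Deviation (Theorem 3.4) | Mean residual error (Theorem 3.4) | Anchored deviation bound (Theorem 3.5) |
|---|---|---|---|---|
| $4/3$ | 0.268 | 0.366 | −0.134 | 0 |
| $3/2$ | 0.435 | 0.282 | −0.218 | 0 |
| $5/2$ | 0.615 | 0.354 | −0.046 | 0.333 |
| $p_*$ | 0.578 | 0.388 | 0 | 0.366 |
| $3$ | 0.435 | 0.522 | 0.188 | 0.500 |
| $4$ | 0.268 | 0.683 | 0.433 | 0.667 |
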